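# The Nash direction for multiobjective affine scaling: convergence, and uniqueness among analytic symmetric unit-free rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a multiobjective linear programming problem, an affine scaling algorithm must choose one efficient point of Dikin's ellipsoid at each iteration. We show that maximizing the product of the improvements, as in Nash bargaining, gives linear convergence to an efficient solution. This holds for any number of objectives, for every fixed radius below 1, and for long steps up to 2/3. We assume an interior starting point, a common descent direction and objectives bounded below, but neither nondegeneracy nor uniqueness of optima.

We also prove a converse for three or more objectives. Consider a rule that treats the objectives symmetrically, does not depend on their units, and is real analytic near orthogonal gradients. Unless it coincides there with Nash's rule, for every fixed radius there is a problem on a simplex where it converges to a vertex that is not even weakly efficient. The normalized min-max direction fails in this way.

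**Keywords:** multiobjective linear programming; affine scaling algorithm; Nash bargaining solution; degeneracy.

**Mathematics Subject Classification (MSC):** 90C29, 90C05, 90C51.

## 1 Introduction

Dikin's method [5] solves a linear programming problem by optimizing over a sequence of inscribed ellipsoids. With several objectives, each ellipsoid has many efficient points, and a rule is needed to select one.

Arbel & Oren [1] make this selection with a utility function. Menezes & Maculan [9] use, for two objectives, the min-max direction, which is the steepest common descent direction of Fliege & Svaiter [6] in Dikin's metric. They state convergence to an efficient solution when the feasible set is bounded and both single-objective problems are nondegenerate with unique optima.

The min-max direction depends on the units in which the objectives are measured. Without uniqueness of the optima, it can also miss the efficient set. When $(x_1,x_2)$ is minimized over the unit square, it keeps $x_1-x_2$ constant, although the origin is the only efficient solution. So we ask which unit-free rules always reach an efficient solution, with a step size that does not depend on the dimension.

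For one objective, convergence under degeneracy is understood. Tseng & Luo [13] proved linear convergence of the iterates. Tsuchiya & Muramatsu [15], using the local Karmarkar potential of Tsuchiya [14], proved that the limit is optimal for steps of up to 2/3 of the way to the boundary. Mascarenhas [8] showed that the fraction 0.999 can fail.

For several objectives, unit-free directions have been studied in unconstrained optimization. One can normalize the gradients before taking the min-max direction, as in Yoon et al. [17]. One can also apply the bargaining solution of Nash [10] to a Euclidean ball, as proposed by Navon et al. [11]; see also Hu et al. [7]. These analyses use a fixed metric and concern Pareto stationarity or weak efficiency. We know of no published convergence theorem for either direction in Dikin's metric, which degenerates at the boundary.

We prove two results.

- The direction of [11], taken in Dikin's metric, converges to an efficient solution under hypotheses (H1)–(H3) below (Theorem 3.5). The difficulty is that different objectives may converge at different exponential rates, so the usual potential need not be bounded below.
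- With three or more objectives, every other real analytic, symmetric, unit-free rule fails on some problem, whatever fixed radius is used (Theorem 4.4 and Corollary 4.5).

Nash characterized his solution by efficiency, symmetry, independence of units and independence of irrelevant alternatives. Within the analytic class, our results replace the last axiom by the requirement that Dikin's algorithm work.

Section 2 gives the problem, the hypotheses and the rules. Section 3 contains the algorithm and its convergence. Section 4 treats the other rules, and section 5 states what remains open.

## 2 The problem

We study the problem

$$(P)\qquad \text{minimize } Cx\quad\text{subject to}\quad x\in X=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\},$$

where $C$ has rows $c_1^T,\dots,c_p^T$. Inequalities between vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm.

A point $x\in X$ is *efficient* if no $y\in X$ has $Cy\le Cx$ and $Cy\ne Cx$. It is *weakly efficient* if no $y\in X$ has $Cy<Cx$.

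Our hypotheses are:

- (H1) a point $x^0\in X$ with $x^0>0$ is given;
- (H2) each objective is bounded below on $\{x\in X: Cx\le Cx^0\}$;
- (H3) some $h\in\ker A$ has $Ch>0$.

Hypothesis (H2) holds if $X$ is bounded. Hypothesis (H3) can always be arranged. Take the objectives that vanish on the cone $\{h\in\ker A: Ch\ge0\}$, and replace each by the constraint $c_i^Tx=c_i^Tx^0$. This changes neither the set in (H2) nor its efficient points. If no objective remains, $x^0$ is efficient.

At an interior point $x^k$, let $X_k=\operatorname{diag}(x^k)$, and let $\bar c_i$ be the orthogonal projection of $X_kc_i$ onto $\ker(AX_k)$. Dikin's ellipsoid of radius $r$ consists of the points

$$x^k-rX_k\bar h,\qquad \bar h\in\ker(AX_k),\quad\|\bar h\|\le1 .$$

At such a point, objective $i$ has decreased by $r\,\bar c_i^T\bar h$.

Fix weights $w_i>0$ with sum 1. The *Nash direction* is the vector $\bar h$ in this unit ball that maximizes $\sum_iw_i\log(\bar c_i^T\bar h)$.

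To compare it with other directions, suppose that the $\bar c_i$ are linearly independent, with Gram matrix $G=(\bar c_i^T\bar c_l)$. A *rule* is a map $\Lambda$ that assigns to each positive definite $p\times p$ matrix $G$ a vector $\lambda=\Lambda(G)$ with

$$\lambda\ge0,\qquad G\lambda\ge0,\qquad\lambda^TG\lambda=1 .$$

Its direction is $\bar h=\sum_i\lambda_i\bar c_i$. The three conditions say that the new point is efficient in the ellipsoid and that no objective increases. The rule is

- *symmetric* if $\Lambda(QGQ^T)=Q\Lambda(G)$ for every permutation matrix $Q$;
- *unit-free* if $\Lambda(DGD)=D^{-1}\Lambda(G)$ for every positive diagonal matrix $D$.

**Proposition 2.1** *Under (H3), the Nash direction exists, is unique, has norm 1, and satisfies*

$$\bar h=\sum_i\frac{w_i}{\bar c_i^T\bar h}\,\bar c_i. \tag{1}$$

*For equal weights and independent $\bar c_i$, it is given by the positive solution of $\lambda_i(G\lambda)_i=1/p$, $i=1,\dots,p$. This **Nash rule** is symmetric, unit-free and real analytic. For $p=2$, it is the only symmetric unit-free rule.*

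**Proof** A maximizer exists by (H3) and compactness. Enlarging $\bar h$ increases the objective, so the convex set of maximizers lies on the unit sphere and is a single point. The optimality conditions give (1) up to a scalar factor. Taking the inner product with $\bar h$ shows that this factor is 1.

For equal weights, (1) gives the stated equations. They describe the unique minimizer of $\frac12\lambda^TG\lambda-\frac1p\sum_i\log\lambda_i$, whose Hessian is positive definite. The two invariances follow from uniqueness, and analyticity follows from the implicit function theorem.

For $p=2$, a change of units gives $G_{11}=G_{22}$. Symmetry then forces $\lambda_1=\lambda_2$. ∎

## 3 The algorithm and its convergence

**Algorithm 3.1** *Nash–Dikin.*

> Data: $x^0$ and the weights $w$.
> $k:=0$.
> REPEAT
> - Scaling: $X_k:=\operatorname{diag}(x^k)$.
> - Projection: compute $\bar c_1,\dots,\bar c_p$.
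> - Direction: $\bar h^k:=$ the Nash direction.
> - Step: choose $r_k>0$ and put $v^k:=r_k\bar h^k$.
> - New point: $x^{k+1}:=x^k-X_kv^k$.
> - $k:=k+1$.

We study the infinite sequence of iterates under the following condition on the steps.

**(S)** There are constants $\underline r>0$ and $\bar r<1$ such that, for each $k$, we have $r_k\ge\underline r$, and either $r_k\le\bar r$ or $\max_jv_j^k\le2/3$.

Condition (S) keeps the iterates positive. It allows every fixed radius $r\in(0,1)$. It also allows long steps, which go a fixed fraction $\alpha\le2/3$ of the way to the boundary. Indeed, $\max_j\bar h_j^k>0$ by (H2), and $r_k=\alpha/\max_j\bar h^k_j\ge\alpha$.

Put

$$h^k=X_kv^k,\qquad s^k=X_k^{-1}v^k,\qquad \delta^k=Ch^k>0,\qquad \mu_i^k=r_k^2w_i/\delta_i^k .$$

By (1), $v^k=\sum_i\mu_i^k\bar c_i$. Therefore

$$(s^k)^Th=(\mu^k)^TCh\qquad\text{for all }h\in\ker A. \tag{2}$$

In other words, $(s^k,-\mu^k)$ is orthogonal to the subspace $V=\{(h,Ch):h\in\ker A\}$.

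**Proposition 3.2** *There is a constant $M$ with the following property. For every $y\in V$ and every index set $U$, some $y'\in V$ has $y'_U=y_U$ and $\|y'\|_\infty\le M\|y_U\|_\infty$, with each entry $y'_\alpha$ between $0$ and $y_\alpha$.*

**Proof** By Rockafellar [12], $y$ is a sum of at most $n+p$ vectors of minimal support in $V$, whose nonzero entries have the signs of the corresponding entries of $y$. Up to scalar multiples, there are finitely many vectors of minimal support. Let $y'$ be the sum of the terms whose support meets $U$. ∎

The first lemma adapts the linear convergence argument of [13].

**Lemma 3.3** *Assume (H1)–(H3) and (S). Then $x^k$ converges to some $x^*\in X$. Put $g^k=C(x^k-x^*)>0$ and $\theta_i^k=\delta_i^k/g_i^k$, so that $g_i^{k+1}=(1-\theta_i^k)g_i^k$. Then:*

*(a) $\|x^k-x^*\|_\infty\le M\,e^Tg^k$;*

*(b) for all large $k$, we have $r_k\le\sqrt n$, $\ \theta_i^k\ge w_ir_k/\sqrt n$, and $\prod_i(1-\theta_i^k)^{w_i}\le1-r_k/\sqrt n$;*

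*(c) $\sup_{i,k}\theta_i^k<1$.*

**Proof** Apply Proposition 3.2 to $(h^k,\delta^k)$, with $U$ the set of the last $p$ indices. This gives $(h',\delta^k)\in V$. By (2), $\sum_js_j^k(h_j^k-h'_j)=0$. Each term is nonnegative, and $s_j^k$ has the sign of $h_j^k$. Hence $h'=h^k$, and $\|h^k\|_\infty\le Me^T\delta^k$. The series $\sum_k\delta^k$ converges by (H2). This proves convergence and (a).

For large $k$ we have $x^*\le2x^k$. Then (2) gives

$$r_k^2\sum_i\frac{w_i}{\theta_i^k}=(\mu^k)^Tg^k=\sum_jv_j^k\Big(1-\frac{x_j^*}{x_j^k}\Big)\le r_k\sqrt n .$$

So the weighted harmonic mean of the numbers $\theta_i^k\in(0,1)$ is at least $r_k/\sqrt n$. The first two claims of (b) follow directly. The third follows from the inequalities between the harmonic, geometric and arithmetic means.

Finally, (2) gives

$$r_{k+1}^2\sum_iw_i\frac{\delta_i^k}{\delta_i^{k+1}}=(s^{k+1})^Th^k=\sum_j\frac{v_j^{k+1}v_j^k}{1-v_j^k}.$$

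The right side is bounded, by (S) and (b). Since $\theta_i^k/(1-\theta_i^k)=\delta_i^k/g_i^{k+1}\le\delta_i^k/\delta_i^{k+1}$, we obtain (c). ∎

The next inequality measures the change in a Karmarkar potential. The case $\max_j v_j\le2/3$ is the estimate behind [15]. The reduction to two values in the other case is familiar from the analysis of Karmarkar's step; see Blair [2].

**Lemma 3.4** *Let $v\in\mathbb R^\nu$ and $\theta\in(0,1)$ satisfy $0<\|v\|^2=\theta\sum_jv_j$ and $\min_jv_j\le0$. If $\|v\|<1$ or $\max_jv_j\le2/3$, then*

$$\prod_j(1-v_j)>(1-\theta)^\nu .$$

**Proof** Delete the nonpositive entries and recompute $\theta=\|v\|^2/\sum_j v_j$. Neither the product nor $\theta$ increases. So it suffices to prove

$$\prod_{j=1}^m(1-v_j)>(1-\theta)^{m+1}$$

for a positive vector with $m$ entries. This is clear for $m=1$.

Suppose that $\max_j v_j\le2/3$, so that $\theta\le2/3$. Consider

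$$\varphi(t)=\log\frac{1-t}{1-\theta}+\frac{t(t-\theta)}{\theta(1-\theta)},\qquad
\varphi'(t)=\frac{(t-\theta)(2-\theta-2t)}{\theta(1-\theta)(1-t)}.$$

For $t\le2/3$ we have $\varphi(t)\ge\varphi(\theta)=0$. Summing over $t=v_j$ gives $\prod_j(1-v_j)\ge(1-\theta)^m$, which is enough.

Now suppose that $R=\|v\|^2<1$ and $m\ge2$, and put $\sigma=\sum_jv_j$. Minimize the product over all real vectors with these values of $R$ and $\sigma$. All the factors are positive.

At a minimizer, among any three factors the two largest are equal. Otherwise, add a small positive constant to the monic cubic having those factors as roots. The roots stay real, their sum and sum of squares are unchanged, and their product decreases.

So we may take $v=(a,t,\dots,t)$, with $l=m-1$ entries equal to $t\le a$. Here $t>0$, because $a\le\sqrt R<\sigma$. By the first case, we may assume that $a>2/3$.

Put $P=\sigma-R=\sigma(1-\theta)$. Then $(1-t)/(1-\theta)=1+a(a-t)/P$. Also $\sigma^2\ge4lat\ge4latR$ and $\sigma^2\ge4RP$. Bernoulli's inequality gives

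$$\frac{(1-a)(1-t)^l}{(1-\theta)^{l+2}}\ \ge\ \frac{1-a}{P^2}\Big(\sigma^2+\frac{\sigma^2}{P}\,la(a-t)\Big)\ \ge\ \frac{4lRa^2(1-a)}{P^2}. \tag{3}$$

Write $\rho=t\sqrt l$, so that $P=a(1-a)+\rho\sqrt l-\rho^2$. There are two cases.

- If $\rho^2\ge a(1-a)$, then $P^2\le l\rho^2=l(R-a^2)\le lR(1-a^2)$. The right side of (3) is at least $4a^2/(1+a)>1$.
- If $\rho^2<a(1-a)$, then $P\le\sqrt l\,\big(a(1-a)+\rho-\rho^2\big)\le\sqrt{la(1-a)}$, because $\rho-\rho^2$ increases on $[0,1/2]$. The right side of (3) is at least $4Ra\ge4a^3>1$. ∎

We will apply this inequality to one group of variables and objective gaps that have the same order of magnitude over a long stretch of iterations. Grouping by magnitude recalls the layers of Vavasis & Ye [16]. To find the group and the stretch, we use a fluid limit, a device from queueing theory [4].

**Theorem 3.5** *Assume (H1)–(H3) and (S). The sequence generated by Algorithm 3.1 converges R-linearly to an efficient solution $x^*$ of $(P)$. For some $\lambda>0$, the point $x^*$ lies in the relative interior of the face of $X$ that minimizes $\lambda^TCx$. For all large $k$,*

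$$\prod_i(g_i^{k+1})^{w_i}\le\Big(1-\frac{r_k}{\sqrt n}\Big)\prod_i(g_i^k)^{w_i}.$$

**Proof** Convergence and the rates come from Lemma 3.3. Let $N=\{j:x_j^*=0\}$. We will prove that

$$d\in\ker A,\quad d_N\ge0,\quad Cd\le0\qquad\Longrightarrow\qquad d_N=0,\quad Cd=0. \tag{4}$$

Taking $d=y-x^*$ with $y\in X$ then shows that $x^*$ is efficient. Moreover, a subspace with no nonzero nonnegative vector is orthogonal to a positive vector (Stiemke's alternative). So there are $s_N>0$ and $\lambda>0$ with $\lambda^TCd=s_N^Td_N$ on $\ker A$. The face minimizing $\lambda^TCx$ is therefore $\{x\in X:x_N=0\}$, and $x^*$ is in its relative interior.

Suppose that $d$ violates (4). Index variables and objectives together by $\alpha$, and let $\Sigma\neq\emptyset$ be the support of $(d_N,Cd)$.

*Step 1: choice of a group.* Put $z^k=(x^k,g^k)$ and $\xi_\alpha^k=-\log z_\alpha^k$. By (S) and Lemma 3.3, the increments of $\xi^k$ are bounded. By the Arzelà–Ascoli theorem, along a sequence of integers $T\to\infty$,

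$$\xi^{\lfloor Tt\rfloor}/T\to\Xi(t)\qquad\text{uniformly for }t\in[0,1],$$

where $\Xi$ is Lipschitz and $\Xi(0)=0$. For variables outside $N$ we have $\Xi_\alpha\equiv0$. For all other indices, Lemma 3.3(a),(b) gives $\Xi_\alpha(t)\ge\gamma t$ with $\gamma>0$.

Thus $\Xi^*=\max_{\alpha\in\Sigma}\Xi_\alpha$ has positive derivative on a set of positive measure. At almost every $t$, all the $\Xi_\alpha$ are differentiable, and any two that agree at $t$ have the same derivative there. Choose such a point $t_0\in(0,1)$ with $(\Xi^*)'(t_0)>0$. Define

$$S=\{\alpha:\Xi_\alpha(t_0)=\Xi^*(t_0)\},\qquad F=\{\alpha:\Xi_\alpha(t_0)>\Xi^*(t_0)\}.$$

The set $\Sigma$ meets $S$ and misses $F$. All the $\Xi_\alpha$ with $\alpha\in S$ have the same positive derivative at $t_0$. Let $J\subset N$ be the set of variables in $S$, let $L$ be the set of objectives in $S$, and put $w(L)=\sum_{i\in L}w_i$.

Fix a small $\epsilon>0$, and call $\lfloor Tt_0\rfloor\le k\le\lfloor T(t_0+\epsilon)\rfloor$ the *window*. By continuity of $\Xi$, for both $U=F$ and $U=F\cup S$,

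$$\max\{z_\alpha^k/z_{\beta}^k:\ \alpha\in U,\ \beta\notin U\}=o(1). \tag{5}$$

Here and below, $o(1)$ tends to zero as $T\to\infty$, uniformly over the window. An empty maximum is zero.

*Step 2: two identities within the group.* The vector $q=(s^k,-\mu^k)$ is orthogonal to $V$, and Lemma 3.3(b) gives $q_\alpha=O(1/z_\alpha^k)$. Let $y\in V$ satisfy $y_\alpha=O(z_\alpha^k)$. With $y'$ from Proposition 3.2, estimate (5) gives

$$\sum_{\alpha\in U}q_\alpha y_\alpha=-\sum_{\beta\notin U}q_\beta y'_\beta=o(1)$$

for both choices of $U$. Subtracting, we get $\sum_{\alpha\in S}q_\alpha y_\alpha=o(1)$. Apply this to $y=(h^k,\delta^k)$ and to $y=(x^k-x^*,g^k)$:

$$\sum_{j\in J}(v_j^k)^2=r_k^2\,w(L)+o(1),\qquad
\sum_{j\in J}v_j^k=r_k^2\sum_{i\in L}\frac{w_i}{\theta_i^k}+o(1). \tag{6}$$

If $L$ were empty, then $v_J^k=o(1)$, and the $\Xi_\alpha$ with $\alpha\in S$ would be constant on $[t_0,t_0+\epsilon]$. This contradicts the choice of $t_0$. So $L\ne\emptyset$, and (6) gives $J\neq\emptyset$.

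*Step 3: some variable of the group does not decrease.* By (2),

$$\sum_j\frac{v_j^k\,d_j}{x_j^k}+\sum_i\frac{r_k^2w_i}{\theta_i^k}\,\frac{|c_i^Td|}{g_i^k}=0 .$$

The terms indexed by $F$ vanish. Fix $\epsilon'>0$, and suppose that $v_j^k\ge\epsilon'$ for all $j\in J$. Then the terms indexed by $S$ are nonnegative. A term with index $\alpha\in S\cap\Sigma$ is at least a positive constant times $1/z_\alpha^k$. By (5), the terms outside $F\cup S$ are $o(1)/z_\alpha^k$. This is impossible for large $T$. Hence

$$\min_{j\in J}v_j^k\le o(1). \tag{7}$$

*Step 4: the potential of the group.* Define

$$\phi^k=\frac1{w(L)}\sum_{i\in L}w_i\xi_i^k-\frac1{|J|}\sum_{j\in J}\xi_j^k .$$

Its increment is the value at $(v_J^k,\theta_L^k)$ of

$$\Delta(v,\theta)=\frac1{|J|}\sum_{j\in J}\log(1-v_j)-\frac1{w(L)}\sum_{i\in L}w_i\log(1-\theta_i).$$

By (S) and Lemma 3.3, the triples $(v_J^k,\theta_L^k,r_k)$ lie in a fixed compact set. On this set, $r\ge\underline r$ and $0<\theta_i<1$, and either $\|v\|\le\bar r$ or $\max_j v_j\le2/3$.

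Consider a point of this set where (6) and (7) hold with zero error. There $\bar\theta=\|v\|^2/\sum_jv_j$ is the weighted harmonic mean of the $\theta_i$, $i\in L$. The mean inequalities and Lemma 3.4 give

$$\frac1{w(L)}\sum_{i\in L}w_i\log(1-\theta_i)\le\log(1-\bar\theta)<\frac1{|J|}\sum_{j\in J}\log(1-v_j).$$

So $\Delta>0$ at every such point. By compactness, there is $\Delta_0>0$, independent of $\epsilon$, such that $\phi^{k+1}-\phi^k\ge\Delta_0$ throughout the window when $T$ is large.

Sum over the window, divide by $T$, and pass to the limit. We find that the function

$$\frac1{w(L)}\sum_{i\in L}w_i\Xi_i-\frac1{|J|}\sum_{j\in J}\Xi_j$$

increases by at least $\Delta_0\epsilon$ on $[t_0,t_0+\epsilon]$, for every small $\epsilon$. But its derivative at $t_0$ is zero by Step 1. This contradiction proves (4). ∎

## 4 Other directions

In this section, the direction in Algorithm 3.1 comes from a rule $\Lambda$, and the radius $r_k=r$ is fixed.

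Suppose that we add a positive multiple of $uu^T$ to $G$, where $u\perp\Lambda(G)$. The ellipsoid of attainable improvements grows, while the chosen point stays on its boundary with the same tangent plane. The Nash rule keeps its choice. We show that a rule which reacts to such changes can sustain an oscillation. The second-order effect of the oscillation then drives to zero variables that ought to increase.

Call a $2\times2$ matrix $K$ *rotating* if

$$K_{11}K_{22}\ne0\qquad\text{and}\qquad\chi:=\frac{K_{12}K_{21}}{K_{11}K_{22}}-1>0 .$$

**Proposition 4.1** *Let $\Lambda$ be a unit-free rule that is analytic near $G^*$, and put $\lambda^*=\Lambda(G^*)$. Suppose that, for some $u_1,u_2\perp\lambda^*$, the matrix*

$$K_{jl}=u_j^T\,D\Lambda(G^*)[u_lu_l^T]$$

*is rotating. Then, for every $r\in(0,1]$, there are a problem $(P)$ on a simplex and an interior starting point for which the iterates converge to a vertex that is not weakly efficient.*

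**Proof** We first construct a self-similar orbit in an orthant, and then transfer it to a simplex.

*Step 1: a resonance.* For nonreal $\omega\in\mathbb C$, let $t_1K_{11}$ and $t_2K_{22}$ be the positive and negative roots of

$$\sigma^2-2\operatorname{Re}(\omega-1)\,\sigma-|\omega-1|^2/\chi=0 .$$

Then $K\operatorname{diag}(t_1,t_2)$ has trace $2\operatorname{Re}(\omega-1)$ and determinant $|\omega-1|^2$. So $W=I+K\operatorname{diag}(t_1,t_2)$ has eigenvalues $\omega$ and $\bar\omega$.

Put $u_3=u_1$, and define nonzero real numbers $\beta_j$ by

$$t_1=-\tfrac74r\beta_1^3,\qquad t_2=-2r\beta_2^3,\qquad\beta_3=-\beta_1/2 .$$

They are real analytic in $\omega$ and tend to zero as $\omega\to1$. Fix an integer $q\ge3$ so large that

$$G_0=G^*-\sum_{j=1}^3\beta_j^2u_ju_j^T$$

is positive definite for $\omega$ near $\omega_0=\exp(2\pi\mathrm i/q)$.

*Step 2: a family of problems.* Take real parameters $\eta,\tau$ and an orthogonal matrix $U$. Let $d_1,\dots,d_p$ be the columns of $G_0^{1/2}U$. Consider a problem on the orthant, without equality constraints, that has the following variables:

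- three variables $y_1,y_2,y_3$, whose columns in $C$ are $\gamma_1=\beta_1u_1$, $\gamma_2=\beta_2u_2$ and $\gamma_3=\beta_3(u_1+\eta\tau e)$;
- for each $l=1,\dots,p$, a group of $\eta^{-6}$ variables with common value $z_l$ and column $\eta^3d_l$.

One iteration is

$$\begin{gathered}
\lambda=\Lambda\Big(\sum_jy_j^2\gamma_j\gamma_j^T+\sum_lz_l^2d_ld_l^T\Big),\\
y_j\leftarrow y_j(1-ry_j\gamma_j^T\lambda),\qquad z_l\leftarrow z_l(1-r\eta^3z_ld_l^T\lambda).
\end{gathered} \tag{8}$$

These formulas make sense for all small real $\eta$. We will make $\eta^{-6}$ an integer afterwards.

Start from $z_l^0=1$ and $y_j^0=1+\eta\beta_j\zeta_j^0$, where $\zeta^0=(1,0,1)$. At $\eta=0$ the Gram matrix is $G^*$ and nothing moves. So, for $k\le q$, we can write

$$y_j^k=1+\eta\beta_j\zeta_j^k+O(\eta^2),\qquad\lambda^k=\lambda^*+\eta\dot\lambda^k+O(\eta^2).$$

Linearizing (8) gives

$$\zeta_j^{k+1}=\zeta_j^k-r\,u_j^T\dot\lambda^k\quad(j=1,2),\qquad\zeta_1^k-\zeta_3^k=kr\tau\,e^T\lambda^*. \tag{9}$$

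If $\tau=0$, then $\zeta_3^k=\zeta_1^k$ and

$$\dot\lambda^k=D\Lambda(G^*)\Big[\sum_j2\beta_j^3\zeta_j^ku_ju_j^T\Big].$$

By the choice of the $\beta_j$, each iteration then multiplies the vector $(\zeta_1^k,\zeta_2^k)$ by $W$.

*Step 3: a self-similar orbit.* We solve

$$y_j^q/y_j^0=z_1^q\quad(j=1,2,3),\qquad z_l^q=z_1^q\quad(l=2,\dots,p), \tag{10}$$

where the superscripts count iterations. Divide the first group of equations by $\eta$ and the second by $\eta^3$. They remain analytic. At $\eta=0$, up to nonzero factors, they become

$$\zeta^q-\zeta^0=0,\qquad(d_l-d_1)^T\lambda^*=0\quad(l=2,\dots,p).$$

The first system does not involve $U$. It holds at $(\omega,\tau)=(\omega_0,0)$, because the $q$-th power of $W$ is then the identity.

Its derivative in $(\omega,\tau)\in\mathbb C\times\mathbb R$ is invertible there. Indeed, by (9), the difference of its first and third equations is $qr\tau\,e^T\lambda^*$, and $e^T\lambda^*>0$. For $\tau=0$, its first two equations are

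$$2\operatorname{Re}\big[(\omega^q-1)f(\omega)\big]=0,$$

where $f(\omega)$ is the eigenvector of $W$ for $\omega$ with $2\operatorname{Re}f(\omega)=(1,0)$. The real and imaginary parts of $f(\omega_0)$ are independent, and $\omega_0$ is a simple root of $\omega^q-1$. This proves invertibility.

For the second system, choose $U_0$ so that $U_0^TG_0^{1/2}\lambda^*$ is a positive multiple of $e$. The map $U\mapsto U^TG_0^{1/2}\lambda^*$ is a submersion onto a sphere whose tangent space at that point is $e^\perp$. So the derivative of the second system in $U$ is surjective.

By the implicit function theorem, (10) has solutions for all small $\eta$, with $(\omega,\tau,U)\to(\omega_0,0,U_0)$ as $\eta\to0$. For these solutions, $q$ iterations multiply every variable by the same number

$$\rho=1-rq\,(d_1^T\lambda^*)\,\eta^3+o(\eta^3).$$

For small $\eta>0$ we have $0<\rho<1$.

*Step 4: the origin is strictly dominated.* Put $v_j^k=ry_j^k\gamma_j^T\lambda^k$ and $\bar\lambda=\sum_{k<q}\lambda^k$. Summing the increments of $1/y_j$ gives

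$$\frac{\rho^{-1}-1}{y_j^0}=r\,\gamma_j^T\bar\lambda+\sum_{k<q}\frac{(v_j^k)^2}{y_j^k(1-v_j^k)}. \tag{11}$$

The left side is $O(\eta^3)$. At $(\omega_0,0)$, the sequence $\zeta_1^k=\zeta_3^k$ starts at 1 and has mean zero over a period, so it is not constant. Hence, for $j=1,3$, the last sum in (11) is at least a positive constant times $\eta^2$.

It follows that $\gamma_1^T\bar\lambda<0$ and $\gamma_3^T\bar\lambda<0$ for small $\eta>0$. By construction, $\gamma_1+2\gamma_3$ is a multiple of $e$. Since $e^T\bar\lambda>0$, we conclude that

$$\gamma_1+2\gamma_3<0. \tag{12}$$

Fix such an $\eta$ with $\eta^{-6}$ an integer. Let $\hat x^0>0$ be the full starting vector.

*Step 5: the simplex.* Add the constraint $e^Tx\le1$, using a slack variable of zero cost. Write $x=\varsigma\hat x$ with a scalar $\varsigma>0$. Since the rule is unit-free, an iteration becomes

$$\hat x\leftarrow\hat x-rB^{-1}C^T\Lambda(CB^{-1}C^T),\qquad
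B=\operatorname{diag}(\hat x)^{-2}+\frac{\varsigma^2ee^T}{(1-\varsigma e^T\hat x)^2}.$$

At $\varsigma=0$ this is the iteration in the orthant. Let $\Theta(\hat x,\varsigma)$ be the result of $q$ iterations, divided by $\rho$. The map $\Theta$ is analytic near $(\hat x^0,0)$, and $\Theta(\hat x^0,0)=\hat x^0$.

We use the Lyapunov–Perron argument to find $a_k\to0$ with

$$\hat x^0+a_{k+1}=\Theta(\hat x^0+a_k,\rho^k\varsigma_0).$$

Write this as $a_{k+1}=\mathcal Da_k+f_k(a_k)$, where $\mathcal D=D_{\hat x}\Theta(\hat x^0,0)$. Choose $\kappa\in(\rho,1)$ different from the modulus of every eigenvalue of $\mathcal D$. Give sequences the norm $\sup_k\kappa^{-k}\|a_k\|$.

In this norm, the linear recurrence $a_{k+1}=\mathcal Da_k+f_k$ has a bounded solution operator. It is obtained by summing forward on the eigenvalues of modulus below $\kappa$, and backward on the others. Moreover, $f_k(0)=O(\rho^k\varsigma_0)$, and the Lipschitz constant of $f_k$ on $\|a\|\le\epsilon$ is $O(\epsilon+\varsigma_0)$. For small $\epsilon$ and sufficiently small $\varsigma_0>0$, the contraction principle gives the required sequence.

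The iterates on the simplex then satisfy $x^{qk}=\rho^k\varsigma_0(\hat x^0+a_k)\to0$. The intermediate iterates tend to zero as well. By (12), the vertex $x=0$ is not weakly efficient. ∎

It remains to find a rotating matrix for each rule that differs from Nash's. We use a standard fact of real algebraic geometry.

**Proposition 4.2** *If an irreducible real polynomial takes both signs, then it divides every real polynomial that vanishes on its real zero set.*

**Proof** See Bochnak, Coste & Roy [3, Theorem 4.5.1]. ∎

Let $E=e^\perp\subset\mathbb R^p$, and let $\Pi$ be the orthogonal projector onto $E$. Let $\mathcal S$ be the space of symmetric matrices $Z$ with $Ze=0$. It is spanned by the matrices $uu^T$, $u\in E$. Recall that no proper nonzero subspace of $E$ is invariant under all permutations.

**Lemma 4.3** *Let $p\ge3$, and let $H:\mathcal S\to E$ be a nonzero homogeneous polynomial map of degree $\ell\ge1$. Suppose that*

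$$H(QZQ^T)=QH(Z),\qquad H(Z+t\Pi)=H(Z)$$

*for all permutation matrices $Q$ and all real $t$. Then, for some $Z\in\mathcal S$ and $u_1,u_2\in E$, the matrix with entries $u_j^TDH(Z)[u_lu_l^T]$ is rotating.*

**Proof** Put $\psi_Z(u)=DH(Z)[uu^T]$ and $P_Z(u)=u^T\psi_Z(u)$.

*Step 1: the cubic $P_Z$ is nonzero for some $Z$.* Suppose not. Polarize $a^TH$ and evaluate it on symmetric products of vectors. This gives a nonzero multilinear form $T(a;f_1g_1,\dots,f_\ell g_\ell)$ in $2\ell+1$ vectors of $E$. It is symmetric within each pair and under permutations of the pairs.

Omitting the pairs that stay fixed, our assumption reads $T(u;uu)=0$. Differentiating in $u$ gives $T(a;uu)=-2T(u;au)$. Hence $T(a;uu,uu)=0$. Two more differentiations give

$$T(a;uu,uf)=0,\qquad 2T(a;uf,ug)=-T(a;uu,fg).$$

Consequently,

$$T(u;ua,uf)=-\tfrac12T(a;uu,uf)=0,\qquad T(a;uf,ug,uh)=-\tfrac12T(a;uu,fg,uh)=0 .$$

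Identities involving more than $\ell$ pairs are not needed. In all cases, $T$ vanishes whenever three of its arguments coincide.

Extend $T$ to $\mathbb R^p$ through $\Pi$, so that it also vanishes when one argument is $e$. By permutation invariance, its entries depend only on which indices coincide. So $T$ is a linear combination of tensors $T_{\mathcal P}$, indexed by the partitions $\mathcal P$ of the $2\ell+1$ positions. Here $T_{\mathcal P}$ is the indicator that the indices agree within each block.

Since $2\ell+1$ is odd, every partition has a block of size one or a block of size at least three. In the first case, the inner product $\langle T,T_{\mathcal P}\rangle$ inserts $e$ into $T$. In the second, each of its terms inserts the same vector three times. So all these inner products vanish, and $T=0$. This is a contradiction.

*Step 2: $DH(Z)$ has rank at least 2 for some $Z$.* By Euler's identity, $H(Z)$ lies in the range of $DH(Z)$. If the rank were always at most 1, the direction of $H$ would be locally constant where $H\ne0$. The polynomial map $H$ would then take its values in one line. That line would be invariant under permutations, which is impossible because $\dim E\ge2$.

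Let $\Omega$ be a nonempty open set on which the conclusions of Steps 1 and 2 both hold. Assume from now on that the lemma is false.

*Step 3: a common linear factor.* Fix $Z\in\Omega$ and drop it from the notation. Write $P=\pi^oP_1$, where $\pi$ is irreducible of odd degree, $o$ is odd, and $\pi$ does not divide $P_1$. Since the rank is at least 2, the range of $DH(Z)$ contains a vector $f$ such that $\pi$ does not divide $f^Tu$.

Suppose that $\pi$ does not divide some component of $\psi$. Then it does not divide the product of that component, $P_1$, $f^Tu$ and a nonzero partial derivative of $\pi$. By Proposition 4.2, there is a real zero $u^*$ of $\pi$ at which this product is nonzero.

Thus $P(u^*)=0$, the cubic $P$ takes both signs arbitrarily near $u^*$, and $\psi(u^*)\ne0$. Also $(u^*)^T\psi$ is not identically zero, since $f$ is in the span of the values of $\psi$. Choose $u_2$ such that $P(u_2)$, $u_2^T\psi(u^*)$ and $(u^*)^T\psi(u_2)$ are all nonzero. As $u_1\to u^*$ from a suitable side,

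$$\frac{u_1^T\psi(u_2)\ u_2^T\psi(u_1)}{P(u_1)P(u_2)}\to+\infty .$$

This gives a rotating matrix, against our assumption.

So $\pi$ divides the nonzero quadratic map $\psi$, and $\pi$ must be linear. Hence $\psi(u)=(a^Tu)Su$, for a unit vector $a\in E$ and a linear map $S$ on $E$. It follows that

$$DH(Z)[Y]=SYa,\qquad Sa=DH(Z)[\Pi]=0,\qquad\operatorname{rank}S\ge2. \tag{13}$$

In particular $\dim E\ge3$, so the proof is complete for $p=3$.

*Step 4: the factor cannot exist.* The gradient of $f^TH$ is the symmetric part of $(S^Tf)a^T$, and $S^Tf\perp a$. Two independent gradients of this kind have rank 2, and their column spaces meet exactly in $\mathbb Ra$. So, after shrinking $\Omega$, we can take $a$ and $S$ analytic in $Z$, with $a(Z_1)^Ta(Z_2)>0$ for all $Z_1,Z_2\in\Omega$.

Take $u,f\in E$ orthogonal to $a(Z)$. By (13), the symmetry of second derivatives in the directions $uu^T$ and $ff^T$ gives

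$$\big(u^TDa[ff^T]\big)\,Su=\big(f^TDa[uu^T]\big)\,Sf .$$

The vectors $Su$ and $Sf$ are independent for a dense set of such pairs. Therefore $f^TDa[uu^T]=0$ for all such pairs. Since $\|a\|=1$, it follows that $Da[Y]=0$ whenever $Ya=0$. Locally, then, $\|Da[Y]\|=O(\|Ya\|)$.

If $Ya(Z)=0$, Gronwall's inequality shows that $a(Z+tY)$ is constant for small $t$. By (13), so is $H(Z+tY)$. Being a polynomial in $t$, it is constant for all $t$. Using also the invariance along $\Pi$, we conclude that $H$ is constant on $Z+\mathcal C(a(Z))$, where

$$\mathcal C(a)=\{Y\in\mathcal S:\ Ya\in\mathbb Ra\}.$$

Suppose that $a_1=a(Z_1)$ and $a_2=a(Z_2)$ differ. The orthogonal complement of $\mathcal C(a_i)$ consists of the quadratic forms $(a_i^Tu)(f^Tu)$ with $f\in E$, $f\perp a_i$. By unique factorization, a common nonzero form would force $a_1\perp a_2$, which is false. So $\mathcal C(a_1)+\mathcal C(a_2)=\mathcal S$. The two affine spaces $Z_i+\mathcal C(a_i)$ therefore meet, and $H(Z_1)=H(Z_2)$. If $a$ were not constant on $\Omega$, this would make $H$ constant on an open set, which is impossible.

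So $a$ is constant on $\Omega$. Then $\psi_Z$ vanishes on $a^\perp\cap E$ for every $Z\in\mathcal S$, because it is polynomial in $Z$. By symmetry, it vanishes on each $(Qa)^\perp\cap E$. The vectors $Qa$ span $E$, so there are at least three such hyperplanes. A quadratic form that vanishes on three distinct hyperplanes is zero. Thus $DH\equiv0$, a contradiction. ∎

**Theorem 4.4** *Let $p\ge3$, and let $\Lambda$ be a symmetric unit-free rule that is real analytic near $G=I$. Suppose that $\Lambda$ does not coincide with the Nash rule on any neighborhood of $I$. Then, for every $r\in(0,1]$, there are a problem $(P)$ on a simplex and an interior starting point for which the iterates of radius $r$ converge to a vertex that is not weakly efficient.*

**Proof** For $Z\in\mathcal S$ near zero, put $\Psi(Z)=\Pi\Lambda(I+Z)$.

We first show that $\Psi\not\equiv0$. Given $G$ near $I$, let $\lambda$ be its Nash vector, and put $D=\sqrt p\,\operatorname{diag}(\lambda)$. Then $DGD$ is near $I$, and $DGDe=e$. If $\Psi\equiv0$, then $\Lambda(DGD)=e/\sqrt p$. Since the rule is unit-free, $\Lambda(G)=\lambda$. This contradicts the hypothesis.

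Write $Z=t\Pi+Y$ with $\operatorname{tr}Y=0$, and expand $\Psi$ in homogeneous polynomials of $Y$ with coefficients analytic in $t$. Let $\ell$ be the lowest degree that occurs. Symmetry gives $\Psi(t\Pi)=0$, so $\ell\ge1$.

Fix a small $t$ for which the term of degree $\ell$ is nonzero. Call this term $H$, and extend it to $\mathcal S$ so that it is constant along $\Pi$. Lemma 4.3 gives a traceless $Y$, vectors $u_1,u_2\in E$, and a rotating matrix $K$. As $\varsigma\to0$,

$$\Psi(t\Pi+\varsigma Y)=O(\varsigma^\ell),\qquad D\Psi(t\Pi+\varsigma Y)=\varsigma^{\ell-1}DH(Y)+O(\varsigma^\ell).$$

Put $G^*=I+t\Pi+\varsigma Y$ and $\lambda^*=\Lambda(G^*)$. The vectors

$$\tilde u_j=u_j-\frac{u_j^T\lambda^*}{e^T\lambda^*}\,e=u_j+O(\varsigma^\ell)$$

are orthogonal to $\lambda^*$, and

$$\tilde u_j^TD\Lambda(G^*)[\tilde u_l\tilde u_l^T]=\varsigma^{\ell-1}\big(K_{jl}+O(\varsigma)\big).$$

For small $\varsigma>0$ this matrix is rotating, and Proposition 4.1 applies. ∎

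**Corollary 4.5** *Let $p\ge2$ and $0<r<1$. Let $\Lambda$ be a symmetric unit-free rule that is real analytic on all positive definite matrices. The following are equivalent.*

*(i) The algorithm with rule $\Lambda$ and radius $r$ converges to an efficient solution on every problem that satisfies (H1)–(H3) and has linearly independent projected gradients.*

*(ii) $\Lambda$ is the Nash rule.*

**Proof** Theorem 3.5 shows that (ii) implies (i). For $p=2$, (ii) always holds by Proposition 2.1.

Let $p\ge3$. The problems of Theorem 4.4 are bounded and have positive definite Gram matrices, so they belong to the class in (i). Thus (i) forces $\Lambda$ to agree with the Nash rule near $I$. By analytic continuation, the two rules agree everywhere. ∎

**Example 4.6** *Normalized means.* For $s\in[-\infty,1]$, choose $\bar h$ to maximize the power mean of order $s$ of the normalized improvements $\bar c_i^T\bar h/\|\bar c_i\|$, subject to their being nonnegative. Each order gives a symmetric unit-free rule.

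- The order $s=-\infty$ is the min-max direction applied to normalized gradients.
- The order $s=0$ is the Nash rule.
- Near $G=I$, the order $s=1$ follows the sum of the normalized gradients.

Near $I$, the vector $\Lambda(G)$ is a positive multiple of the solution near $e$ of

$$\lambda_i=(G\lambda)_i^{\,s-1}\,G_{ii}^{-s/2}\quad(s>-\infty),\qquad\text{or}\qquad(G\lambda)_i=G_{ii}^{1/2}\quad(s=-\infty).$$

It is analytic there by the implicit function theorem.

Let $p\ge3$, $u=(1,-1,0,\dots,0)$ and $G=I+tuu^T$ with small $t>0$. Since $Ge=e$, the Nash vector is a multiple of $e$. For $s\ne0$, no multiple of $e$ solves the equations above, because the diagonal entries of $G$ differ. By Theorem 4.4, every order $s\neq0$ fails at every fixed radius $r\in(0,1]$. The geometric mean is the only member of this family that always converges to an efficient solution.

## 5 Concluding remarks

Under (H1)–(H3), the Nash direction extends the convergence theorem for affine scaling to any number of objectives, with steps that do not depend on the dimension. The limit is efficient, and the weighted geometric mean of the objective gaps eventually contracts at the usual single-objective rate. Among symmetric unit-free rules that are real analytic on the positive definite matrices, no other rule converges to an efficient solution on all such problems at a fixed radius.

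Three questions remain. Theorem 3.5 does not cover radius exactly 1, and its rate is asymptotic, so it gives no polynomial bound. We do not know how far analyticity can be weakened in Theorem 4.4. Finally, the counterexamples use particular starting points, in a dimension that depends on the rule and the radius. We have not shown that failure occurs from an open set of starting points.
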